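# The critical mass and logarithmic Sobolev inequalities for the Gibbs measure of the focussing Gross–Pitaevskii equation in 2D

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a real, even interaction potential on ${\bf T}^2$ with bounded Fourier coefficients, and let $e(M)$ be the binding energy of the Gross–Pitaevskii Hamiltonian at mass $M$. We consider the Wick-ordered Gibbs measure, restricted only by the condition that the renormalized mass be at most $B$. It can be normalized when $\limsup_{M\to\infty}e(M)e^{-M/\pi}<\pi e^{-B/\pi}$, and cannot when the opposite strict inequality holds. For $V\in L^p$ with $p>1$, at every coupling strength and every $B$, the measure exists and satisfies a logarithmic Sobolev inequality ($LSI$) for the Cameron–Martin gradient. The borderline interaction is $\hat V(k)=\gamma/\log|k|$ for large $|k|$. Let $\gamma_*=\|Q\|_2^2/(8\pi^3)$, where $Q$ is the Townes soliton. For $0<\gamma<\gamma_*$ the measure exists and satisfies $LSI$ for all $B$, whereas for $\gamma>\gamma_*$ it exists for no $B$. At $\gamma=\gamma_*$ there is an explicit finite critical mass $B_*$. For $B<B_*$ the measure exists and $LSI$ fails, and for $B>B_*$ the measure does not exist.

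**Classification:** 35Q55; 37L55; 60E15

## 1. Introduction

On ${\bf T}^2=({\bf R}/2\pi{\bf Z})^2$, the Gross–Pitaevskii or Hartree equation $i\partial_tu+\Delta u+(V*|u|^2)u=0$ is a Hamiltonian system. It conserves the mass $\|u\|_2^2$ and the energy
$$H(u)=\|u\|_{{\rm H}^1}^2-U(u),\qquad U(u)=\frac12\int(V*|u|^2)|u|^2=\frac12\sum_k\hat V(k)\bigl|\widehat{|u|^2}(k)\bigr|^2.\tag{1.1}$$
Integrals and convolutions on ${\bf T}^2$ refer to Haar probability measure, and $\|u\|_{{\rm H}^s}^2=\sum\langle k\rangle^{2s}|\hat u(k)|^2$ with $\langle k\rangle^2=1+|k|^2$. Throughout, $V$ is a real, even distribution with $\sup_k|\hat V(k)|<\infty$. The coupling constant is absorbed into $V$, and positive $\hat V$ is focussing.

Let $(g_k)$ be independent complex Gaussians with ${\bf E}|g_k|^2=1$, and let $\mu$ be the law of $\sum_kg_k\langle k\rangle^{-1}e^{ik\cdot x}$. For dyadic $n$, let $P_n$ be the orthogonal projection onto $X^n={\rm span}\{e^{ik\cdot x}:\langle k\rangle\le n\}$. The mass and the potential energy must be renormalized, so we put
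$${\cal M}_n(u)=\|P_nu\|_2^2-2\pi\log n,\qquad W_n(u)=\,:\!U(P_nu)\!:,$$
with the Wick ordering given in (2.1). These converge in $L^2(\mu)$ to limits ${\cal M}$ and $W$. For $B\in{\bf R}$, the Gibbs measures are
$$d\nu_n=Z_n^{-1}{\bf I}_{\{{\cal M}_n\le B\}}e^{W_n}d\mu,\qquad d\nu=Z^{-1}{\bf I}_{\{{\cal M}\le B\}}e^{W}d\mu,\tag{1.2}$$
where $\nu$ exists when its normalizing constant $Z$ is finite.

**Definition** ($LSI(\alpha)$). Let $\|\nabla f(u)\|_{{\rm H}^{-1}}=\sup\{|Df(u)[w]|:\|w\|_{{\rm H}^1}\le1\}$. For $\alpha>0$, we say that $\nu$ satisfies $LSI(\alpha)$ if
$$\int f^2\log\Bigl(f^2\Big/\int f^2d\nu\Bigr)d\nu\le\frac2\alpha\int\|\nabla f\|_{{\rm H}^{-1}}^2d\nu\tag{1.3}$$
for all bounded Lipschitz functions $f$ of finitely many Fourier coefficients.

In one dimension, Lebowitz, Rose and Speer [13] introduced the mass cutoff. For the critical power $p=6$ their measure exists precisely up to the ground state mass [19]. Li, Li and Tolomeo [15] prove a logarithmic Sobolev inequality for $p\le4$ and describe the obstacles beyond that range.

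In two dimensions, the focussing contact interaction has no Gibbs measure [8, 18], in contrast to the defocussing one, for which see [4]. Bourgain [7] constructed the measure when $\hat V$ decays like a power. Greco, Oh, Tao and Tolomeo [10] considered contact interactions with coupling of order $1/\log n$. They found a transition between two unspecified constants, with a trivial limit on the weak side. A transition between small and large coupling also occurs for the critical Hartree interaction on ${\bf T}^3$ [17].

Blower [5] obtained logarithmic Sobolev inequalities for the Gross–Pitaevskii equation on ${\bf T}^2$. His Proposition 7.1(i) keeps the mass cutoff and allows $V\in L^2$, but requires a coupling of order $1/\log n$. His Theorem 8.1 is infinite-dimensional, but requires $V\in{\rm H}^{1+2s}$, a suitable coupling, and a cutoff by quantities that the flow does not conserve. This suggests the question: *for which fixed $V$, and which $B$, does the conserved mass alone give a Gibbs measure, and when does that measure satisfy $LSI$?*

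The answer involves the binding energy
$$e(M)=e_V(M)=\sup\{-H(h):h\in{\rm H}^1,\ \|h\|_2^2\le M\}\in[0,\infty].$$
Define $B_*\in[-\infty,\infty]$ and $\Gamma=\Gamma(V)\in[0,\infty]$ by
$$\pi e^{-B_*/\pi}=\limsup_{M\to\infty}e(M)e^{-M/\pi},\qquad\Gamma=\pi\limsup_{M\to\infty}\frac{\log(1+e(M))}M.\tag{1.4}$$
Thus $B_*=\infty$ if $\Gamma<1$, and $B_*=-\infty$ if $\Gamma>1$.

In section 3 we prove that $Z<\infty$ for $B<B_*$ and $Z=\infty$ for $B>B_*$. The mechanism is that the Gaussian field can supply mass $M$ to a soliton at an entropy cost of about $\pi e^{(M-B)/\pi}$, in return for the energy $e(M)$.

In section 4 we compute $e(M)$ asymptotically for the borderline interaction. Let $Q$ be the positive radial ${\rm H}^1$ solution of $-\Delta Q+Q=Q^3$ on ${\bf R}^2$, with Lebesgue measure, and put
$$\gamma_*=\frac{\|Q\|_2^2}{8\pi^3},\qquad c_Q=\frac{\int\log|\xi|\,|\widehat{Q^2}(\xi)|^2d\xi}{\int|\widehat{Q^2}(\xi)|^2d\xi}.\tag{1.5}$$

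In section 5 we use optimal transportation to prove $LSI$ whenever $\Gamma<1/2$. This includes every $V\in L^p$ with $p>1$, with no smallness condition. In section 6 we reach the full range $\Gamma<1$ when $\hat V(k)\log|k|$ converges. For $\hat V(k)=\gamma/(\log|k|+b+o(1))$, the results combine as follows.

| Coupling | Existence of $\nu$ | Inequality (1.3) |
|---|---|---|
| $0<\gamma<\gamma_*$ | every $B$ | holds for every $B$ |
| $\gamma=\gamma_*$ | $B<B_*$ but not $B>B_*$, where $B_*=\pi(1+2c_Q+2b)$ | fails for every $B<B_*$ |
| $\gamma>\gamma_*$ | no $B$ | not applicable |

The middle row is a two-dimensional counterpart of the power $p=6$ on the circle. We do not decide the endpoint $B=B_*$, nor $LSI$ for general $V$ with $1/2\le\Gamma<1$, and we do not construct the flow of the PDE.

Constants $C,c>0$ may depend on $V$, $B$ and other fixed parameters, but never on $n$. The letter $N$ always denotes a dyadic integer.

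## 2. Wick-ordered potentials for random Fourier series

With all indices restricted to $\langle j\rangle,\langle k\rangle\le n$, the Wick-ordered potential is
$$W_n(u)=U(P_nu)-\sum_ka_n(k)|\hat u(k)|^2+\frac12\sum_k\frac{a_n(k)}{\langle k\rangle^2},\qquad a_n(k)=\sum_j\frac{\hat V(0)+\hat V(k-j)}{\langle j\rangle^2}.\tag{2.1}$$
This is a martingale in $n$, and is bounded in $L^2(\mu)$ by Lemma 2.2 below. Up to a constant, ${\cal M}=\sum(|g_k|^2-1)\langle k\rangle^{-2}$. Hence the law of ${\cal M}$ has no atoms, and $\mu\{{\cal M}\le B\}>0$ for all $B$ because $\sum\langle k\rangle^{-2}$ diverges.

For $h\in{\rm H}^1$ we always write $K=\|h\|_{{\rm H}^1}^2$ and $\|h\|_*=\|h\|_{{\rm H}^{3/5}}$. Sobolev embedding and interpolation give
$$\|h\|_4^4\le C\|h\|_2^2K,\qquad\|h-P_Nh\|_4\le C(K/N)^{1/2},\qquad\|h\|_*\le K^{3/10}\|h\|_2^{2/5}.\tag{2.2}$$
Since $\hat V$ is bounded,
$$|U(h)-U(g)|\le C\|h-g\|_4(\|h\|_4+\|g\|_4)^3.\tag{2.3}$$
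Replacing $g$ by $\sqrt p\,g$ shows that $e_{pV}(M)=e_V(pM)/p$ for $p>0$. Hence $\Gamma(pV)=p\Gamma(V)$, and
$$pU(g)-\|g\|_{{\rm H}^1}^2\le e(pM)/p\qquad(\|g\|_2^2\le M).\tag{2.4}$$
We also use the truncation $\tau_L(z)=(|z|-L)_+z/|z|$ on ${\bf C}$. It is $1$-Lipschitz, fixes $0$ and moves points by at most $L$. In particular, composition with $\tau_L$ does not increase the ${\rm H}^1$ norm.

For $r\ge1$, let $\mu_r$ be the law of $\sum g_k(r+|k|^2)^{-1/2}e^{ik\cdot x}$. We use the same symbols for measures and for their marginals on $X^n$.

**Lemma 2.1.** *On $X^n$,*
$$\log\frac{d\mu}{d\mu_r}\le(r-1){\cal M}_n+\pi(r\log r-r)+C\sqrt r.\tag{2.5}$$
*If $n\ge r$, then equality holds up to $O(\sqrt r)$, and ${\cal M}_n+\pi\log r$ has norm $O(r^{-1/2})$ in $L^2(\mu_r)$.*

**Proof.** Under $\mu_r$, the variable ${\cal M}_n$ has variance at most $\sum(r+|k|^2)^{-2}\le C/r$ and mean
$$s_n(r)=\sum_{\langle k\rangle\le n}(r+|k|^2)^{-1}-2\pi\log n.$$
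Comparison with an integral gives $s_n(r)=\pi\log(r^{-1}+n^{-2})+O(r^{-1/2})$ for $r\le n^2$. For $r>n^2$ we have $s_n(r)\ge-\pi\log r$ trivially. The Gaussian densities satisfy $\log(d\mu/d\mu_r)=(r-1){\cal M}_n-\int_1^rs_n(t)\,dt$, and the assertions follow. $\square$

**Lemma 2.2.** *There are Borel functions $\Xi:X^n\to[1,\infty)$, with $\|\Xi\|_{L^p(\mu_r)}\le C_p\log^2(2r)$ for all $p<\infty$ and $r\ge1$, which have the following properties. For $\phi\in X^n$ and $\Xi=\Xi(\phi)$,*
$$\|P_N\phi\|_\infty\le\Xi\log2N\quad\hbox{for all }N,\qquad\|\phi\|_{{\rm H}^{-1/100}}\le\Xi,\qquad|{\cal M}_n(\phi)|\le\Xi.\tag{2.6}$$
*Moreover, the cubic polynomial ${\cal R}(h)=W_n(\phi+h)-U(h)$ on $X^n$ satisfies*
$$|D^j{\cal R}(h)[w,\dots,w]|\le\Xi\,(1+\|h\|_*)^{3-j}\|w\|_*^j\qquad(j=0,1,2).\tag{2.7}$$

**Proof.** The variable $P_N\phi(x)$ is Gaussian with variance $O(\log2N)$, and $\|P_N\phi\|_\infty$ is comparable to the maximum over a grid of $O(N^2)$ points. So
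$$\mu_r\{\|P_N\phi\|_\infty>t\log2N\}\le CN^2(2N)^{-ct^2},$$
which deals with the first bound in (2.6). The second is elementary, and the third follows from the proof of Lemma 2.1.

For (2.7), it suffices to bound the moments of the norms of the multilinear forms $D^jW_n(\phi)$ on ${\rm H}^{3/5}$, for $0\le j\le3$. The numbers $\delta_j=\langle j\rangle^{-2}-(r+|j|^2)^{-1}\ge0$ have sum $O(\log2r)$. Put $d(k)=\sum_j(\hat V(0)+\hat V(k-j))\delta_j$, with indices restricted as in (2.1). In terms of Wick ordering with respect to $\mu_r$,
$$W_n=\,:\!U\!:_r-\sum_kd(k):\!|\hat u(k)|^2\!:_r+\frac12\sum_kd(k)\delta_k.$$
Since $|d(k)|\le C\log2r$, the last two terms obey the required bounds.

Consider $:\!U\!:_r$. The $m$-fold convolution of $\langle k\rangle^{-2}$ is $O(\langle k\rangle^{-19/10})$ for $m\le4$. By orthogonality of Wick monomials, $:\!U\!:_r$ has bounded variance, and the $k$th coefficient of its first derivative has variance $O(\langle k\rangle^{-19/10})$. Likewise the $(k,l)$ entries of its second derivative have variance $O(\langle k\pm l\rangle^{-19/10})$. Now
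$$\sum_k\langle k\rangle^{-6/5-19/10}<\infty,\qquad\sum_{k,l}\langle k\rangle^{-6/5}\langle l\rangle^{-6/5}\langle k\pm l\rangle^{-19/10}<\infty.$$
Hence the Hilbert–Schmidt norms for $j\le2$ are bounded in $L^2(\mu_r)$, and in every $L^p(\mu_r)$ by hypercontractivity.

The third derivative is a sum of terms $\int Fw_3\bar\phi$ and their conjugates, where $F=V*(w_1\bar w_2)$ satisfies $\|F\|_{{\rm H}^{1/5}}\le C\|w_1\|_*\|w_2\|_*$. The block $\phi_N=(P_N-P_{N/2})\phi$ is orthogonal to $(P_{N/8}F)(P_{N/8}w_3)$, so
$$\Bigl|\int Fw_3\bar\phi_N\Bigr|\le CN^{-1/5}\|\phi_N\|_\infty\|F\|_{{\rm H}^{1/5}}\|w_3\|_{{\rm H}^{1/5}}.$$
We sum over $N$ using (2.6). $\square$

**Remark.** The later sections use only Lemma 2.2, the evenness of $W_n$ and its convergence in $L^2(\mu)$. These persist if we add $\sum b_n(k)(|\hat u(k)|^2-\langle k\rangle^{-2})$ to $W_n$, where the $b_n$ are real, uniformly bounded and pointwise convergent. So for $V\in L^p$ with $p>1$, one may omit the exchange term $\hat V(k-j)$ from (2.1), as in [5].

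## 3. The critical mass for the Gross–Pitaevskii ensemble in 2D

**Theorem 3.1.** *Let $V$ be real and even with bounded Fourier coefficients.*

*(i) If $B<B_*$, then $Z<\infty$ and ${\bf I}_{\{{\cal M}_n\le B\}}e^{W_n}\to{\bf I}_{\{{\cal M}\le B\}}e^W$ in $L^1(\mu)$. In particular $\nu_n\to\nu$ in total variation.*

*(ii) If $B>B_*$, then $Z=\infty$ and $Z_n\to\infty$.*

**Proof.** (i) We show that, for all $n$ and all $y$ exceeding some $y_0$,
$$\mu\{{\cal M}_n\le B,\ W_n\ge y\}\le e^{-y-\sqrt y}.\tag{3.1}$$
The densities are then uniformly integrable. They converge in probability, so (i) follows. We use Borell's isoperimetric method for Gaussian polynomials [6, 14]. To obtain the exact constant, we first divide the event according to the mass held in the peaks of $u$, and choose $r$ accordingly.

Fix $0<\delta<1$ with $B+3\delta<B_*$, so that
$$e(M+2\delta)\le\pi e^{(M-B-\delta)/\pi}+C\qquad(M\ge0).\tag{3.2}$$
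Let $N$ be the smaller of $n$ and the least dyadic integer above $y$. Put $L=y^{1/100}$ and $m(u)=\|\tau_L(P_Nu)\|_2^2$. Let $M_1$ be the least multiple of $\delta$ above $B+2\pi\log y$. For $M=0,\delta,\dots,M_1-\delta$, let $A_M\subset X^n$ be the part of the event in (3.1) where $M\le m(u)<M+\delta$. Let $A_{M_1}$ be the part where $m(u)\ge M_1$.

For each such $M$, take $r=\max\{1,e^{(M-B)/\pi}\}\le Cy^2$. By (2.5),
$$\mu(A_M)\le\exp(rM-\pi r+C\sqrt r)\,\mu_r(A_M).\tag{3.3}$$
The set $G=\{\Xi\le y^{1/200}\}$ has $\mu_r(G)\ge1/2$ for large $y$. The density of $\mu_r$ is proportional to $\exp(-\|u\|_{{\rm H}^1}^2-(r-1)\|u\|_2^2)$, so the Gaussian isoperimetric inequality gives
$$\mu_r(A_M)\le\exp\Bigl(-\inf\bigl\{K+(r-1)\|h\|_2^2:h=u-\phi,\ u\in A_M,\ \phi\in G\bigr\}\Bigr).\tag{3.4}$$
Consider such an $h$. Since $\|P_N\phi\|_\infty\le L$, we have $\|h\|_2^2\ge m(u)\ge M$. For $M=M_1$ this already gives $\mu(A_{M_1})\le\exp(-\pi r+C\sqrt r)\le e^{-y^2}$.

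For $M<M_1$, we claim that
$$K\ge y+y^{0.9}-e(M+2\delta).\tag{3.5}$$
We may suppose that $K\le2y$. The constraint ${\cal M}_n(\phi+h)\le B$ and (2.6) give
$$\|h\|_2^2\le B+\Xi+2\Xi K^{1/200}\|h\|_2^{99/100},$$
so $\|h\|_2\le Cy^{1/100}$. By (2.2) and (2.7), $U(h)\ge y-Cy^{0.92}$.

Now let $g=\tau_{2L}(P_Nh)$. Then $|g|\le|\tau_L(P_Nu)|$ pointwise, and
$$\|g\|_2^2\le M+\delta,\qquad\|g\|_{{\rm H}^1}^2\le K,\qquad\|h-g\|_4\le2L+C.$$
By (2.2) and (2.3), $U(g)\ge y-Cy^{0.92}$. We apply (2.4) with $p=(M+2\delta)/(M+\delta)$, which lies between $1+c/\log y$ and $2$. This gives
$$K\ge pU(g)-e(M+2\delta)\ge y+\frac{cy}{\log y}-Cy^{0.92}-e(M+2\delta),$$
and (3.5) follows.

Combining (3.3), (3.4) and (3.5), we obtain
$$\mu(A_M)\le\exp\bigl(-y-y^{0.9}+M+e(M+2\delta)-\pi r+C\sqrt r\bigr).$$
By (3.2), the sum of the last three terms is bounded above by a constant. Both $M$ and the number of sets $A_M$ are $O(\log y)$, so (3.1) holds.

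For (ii) we need a lower bound. The idea of removing mass from the Gaussian field and inserting a bump comes from [17, 18, 21].

**Lemma 3.2.** *Fix $B\in{\bf R}$, $\delta>0$ and $t\ge0$. For all large $M$ and all trigonometric polynomials $h$ with $\|h\|_2^2\le M$,*
$$\log\int_{\{{\cal M}\le B\}}e^{W+2t\Re\langle u,h\rangle_{{\rm H}^1}}d\mu\ge U(h)-(1-2t)K-\pi e^{(M-B+2\delta)/\pi}-M^4(1+K)^{9/10}.\tag{3.6}$$

**Proof.** Let $r=e^{(M-B+\delta)/\pi}$, and take $n\ge r$ with $h\in X^n$. Let $\phi\in X^n$ have law $\mu_r$, and put $u=\phi+h$. At the point $u$, the density of the law of $u$ with respect to $\mu$ is $e^J$, where
$$J=\log\frac{d\mu_r}{d\mu}(\phi)+K+2\Re\langle\phi,h\rangle_{{\rm H}^1}.$$
The variances of $\langle\phi,h\rangle_{L^2}$ and $\langle\phi,h\rangle_{{\rm H}^1}$ are at most $M/r$ and $K$ respectively. By Lemmas 2.1 and 2.2 and Chebyshev's inequality, with probability at least $1/2$ we have
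$${\cal M}_n(u)\le B,\qquad\Xi(\phi)\le M^3,\qquad2|\langle\phi,h\rangle_{{\rm H}^1}|\le M\sqrt K,\qquad J\le\pi r+M\sqrt r+K+M\sqrt K.$$
By (2.7), it follows that the event
$$\Bigl\{{\cal M}_n\le B,\quad W_n+2t\Re\langle u,h\rangle_{{\rm H}^1}\ge U(h)+2tK-\tfrac12M^4(1+K)^{9/10}\Bigr\}$$
has $\mu$-measure at least $\frac12\exp(-\pi r-M\sqrt r-K-M\sqrt K)$. The conditions defining this event are closed, so the same bound holds for ${\cal M}$ and $W$ on letting $n\to\infty$. This gives (3.6). $\square$

**Conclusion of the proof of Theorem 3.1.** (ii) Choose $\delta>0$ with $B-4\delta>B_*$. There are arbitrarily large $M'$ and trigonometric polynomials $h'$ such that
$$\|h'\|_2^2\le M',\qquad-H(h')\ge\pi e^{(M'-B+4\delta)/\pi}.$$
Put $M=M'+\delta$, $p=M/M'$ and $h=\sqrt p\,h'$. Then
$$U(h)-K=-p^2H(h')+(p-1)K\ge\pi e^{(M-B+3\delta)/\pi}+\delta K/M.$$
By Young's inequality, $M^4(1+K)^{9/10}\le\delta K/M+CM^{49}$. Hence (3.6) with $t=0$ gives $\log Z\ge ce^{M/\pi}-CM^{49}$, so $Z=\infty$. By Fatou's lemma, $Z_n\to\infty$. $\square$

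## 4. Binding energy for the logarithmic interaction

Write $H_0(v)=\int(|\nabla v|^2-\frac12|v|^4)$, with Lebesgue measure. We use the following facts from [12, 16, 22].

- The function $Q$ and its derivatives decay exponentially, and $\|\nabla Q\|_2^2=\frac12\|Q\|_4^4=\|Q\|_2^2$.
- On ${\bf R}^2$ we have $\|v\|_4^4\le2\|Q\|_2^{-2}\|v\|_2^2\|\nabla v\|_2^2$.
- Suppose that $\|v_j\|_2\le\|Q\|_2$, $H_0(v_j)\to0$ and $\|\nabla v_j\|_2\to s\|Q\|_2>0$. Then a subsequence of translates of $v_j$ converges in ${\rm H}^1({\bf R}^2)$ to a unimodular multiple of $Q_s=sQ(s\,\cdot)$.

**Proposition 4.1.** *(i) If $V\in L^p$ for some $p>1$, then $\Gamma=0$.*

*(ii) If $\hat V(k)=\gamma/(\log|k|+b+o(1))$ as $|k|\to\infty$, where $\gamma>0$, then*
$$e(M)\sim\frac{\pi\gamma_*}\gamma\exp\Bigl(\frac{\gamma M}{\pi\gamma_*}-1-2c_Q-2b\Bigr)\qquad(M\to\infty).\tag{4.1}$$
*In particular, $B_*=\pi(1+2c_Q+2b)$ when $\gamma=\gamma_*$.*

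*(iii) Let $\gamma\ge0$. If $\limsup\hat V(k)\log|k|\le\gamma$, then $\Gamma\le\gamma/\gamma_*$, with equality if $\hat V(k)\log|k|\to\gamma$.*

**Proof.** (i) The Young and Gagliardo–Nirenberg inequalities give $U(h)\le C\|V\|_pK^{1/p}\|h\|_2^{4-2/p}$. So $e(M)$ grows at most polynomially.

(ii) The function $e$ increases with $\hat V$. It changes by $O(M^2)$ if we alter finitely many coefficients, or replace $K$ by $\|\nabla h\|_2^2$. By comparison with $b\pm\eta$, we may therefore suppose that $\hat V(k)=\gamma/\max\{1,\log|k|+b\}$.

Put $\ell=\gamma M/(2\pi\gamma_*)$ and $R=e^{\ell-b}$, and write
$$h(x)=(\ell/\gamma)^{1/2}R\,v(Rx),\tag{4.2}$$
where $v$ is defined on ${\bf T}_R=({\bf R}/2\pi R{\bf Z})^2$ with Lebesgue measure. The constraint $\|h\|_2^2\le M$ becomes $\|v\|_2\le\|Q\|_2$. Let $\rho(\xi)=\int_{{\bf T}_R}|v|^2e^{-i\xi\cdot y}dy$ for $\xi\in R^{-1}{\bf Z}^2$, and define $\omega_\ell$ by $\hat V(R\xi)=(\gamma/\ell)(1-\omega_\ell(\xi)/\ell)$. Parseval's formula gives
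$$\|\nabla h\|_2^2-U(h)=\frac{R^2}{4\pi^2\gamma}\bigl(\ell H_0(v)+F_\ell(v)\bigr),\qquad F_\ell(v)=\frac1{8\pi^2R^2}\sum_\xi\omega_\ell(\xi)|\rho(\xi)|^2.\tag{4.3}$$

Apart from a bounded number of points near $0$, where $|\omega_\ell|\le\ell^2$, we have
$$\omega_\ell(\xi)=\frac{\ell\log|\xi|}{\ell+\log|\xi|}$$
with denominator at least $1$. So $\omega_\ell\to\log|\xi|$ uniformly on compact annuli. Also $0\le\omega_\ell\le\log|\xi|$ for $|\xi|\ge1$, and $\omega_\ell\ge1/2$ for $|\xi|\ge3$. For $|\xi|<1$ the formula gives $|\omega_\ell|\le|\log|\xi||+\log^2|\xi|$. Since $|\rho|\le\|Q\|_2^2$, the terms with $|\xi|\le3$ contribute $O(1)$ to $F_\ell$. The contribution of $|\xi|\le\eta$ vanishes as $\ell\to\infty$ and then $\eta\to0$.

The limiting value of $F_\ell$ at $Q_s$ is
$$F(s)=\frac1{8\pi^2}\int\log|\xi|\,|\widehat{Q_s^2}(\xi)|^2d\xi=\|Q\|_2^2s^2(\log s+c_Q),$$
whose minimum is $F_*=-\frac12\|Q\|_2^2e^{-1-2c_Q}$. By (4.3), it suffices to prove that $\inf_v(\ell H_0+F_\ell)\to F_*$. For the upper bound, take $v$ to be $Q_s$ smoothly cut off at distance $R$. Then $H_0(v)=O(e^{-cR})$ and $F_\ell(v)\to F(s)$.

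For the lower bound, take smooth $\chi_j$, each supported in a fundamental square of ${\bf T}_R$, with $\sum\chi_j^2=1$ and $\sum|\nabla\chi_j|^2\le CR^{-2}$. The planar inequality and Cauchy–Schwarz give
$$\|v\|_4^2\le\sum_j\|\chi_jv\|_4^2\le\sqrt2\bigl(\|\nabla v\|_2^2+CR^{-2}\bigr)^{1/2}.$$
Hence $H_0(v)\ge-CR^{-2}$, and it remains to show that $\liminf F_\ell(v)\ge F_*$ along any sequence with $\ell H_0(v)+F_\ell(v)\le0$.

Along such a sequence, the terms with $|\xi|>3$ also contribute $O(1)$ to $F_\ell$, so $\|v\|_4$ is bounded. Moreover $H_0(v)=O(1/\ell)$, so $v$ is bounded in ${\rm H}^1$. Choose a fundamental square whose boundary has a unit neighbourhood carrying $O(1/R)$ of $\int(|v|^2+|\nabla v|^2+|v|^4)$. Cutting off there gives $\tilde v\in{\rm H}^1({\bf R}^2)$ with $\|\tilde v\|_2\le\|Q\|_2$ and $H_0(\tilde v)\to0$. Pass to a subsequence with $\|\nabla\tilde v\|_2\to s\|Q\|_2$.

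If $s=0$, then $\|v\|_4\to0$, so $\liminf F_\ell(v)\ge0$. If $s>0$, then translates of $|\tilde v|^2$ converge in $L^1$ to $Q_s^2$ along a further subsequence, so $|\rho|-|\widehat{Q_s^2}|\to0$ uniformly. The Riemann sums over annuli converge, and the terms with large $|\xi|$ are nonnegative. Therefore $\liminf F_\ell(v)\ge F(s)\ge F_*$.

(iii) Compare $\hat V$ at large $|k|$ with $\gamma'/\log|k|$, and let $\gamma'\to\gamma$ in (ii). $\square$

**Remark.** The coefficients $\hat V(k)=2\gamma/\log(2+|k|^2)$ satisfy (ii) with $b=0$. They are completely monotone in $|k|^2$ and tend to zero, so $V$ is a mixture of heat kernels. Thus all three regimes occur for nonnegative $V\in L^1$, and (i) fails at $p=1$.

## 5. Logarithmic Sobolev inequality by optimal transportation

Suppose that $\Gamma<1$, and fix $B$. Let $\mu^B$ be $\mu$ conditioned on the convex set $\Omega_n=\{u\in X^n:{\cal M}_n(u)\le B\}$. For large $n$, both $\mu(\Omega_n)$ and $Z_n$ lie between positive constants.

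Let $f$ be a smooth Lipschitz function of finitely many Fourier coefficients, bounded above and below by positive constants. For each $n$ we rescale it so that $\omega=f^2\nu_n$ is a probability measure. Put
$${\cal E}=\int\|\nabla f\|_{{\rm H}^{-1}}^2d\nu_n,\qquad S={\rm Ent}(\omega\mid\mu^B)=\int\log\frac{d\omega}{d\mu^B}\,d\omega.$$
Let $(\phi,u)$ be the optimal coupling of $\mu^B$ and $\omega$ for the cost $K=\|h\|_{{\rm H}^1}^2$, where $h=u-\phi$. The potential of $\mu^B$ has Hessian $2$ in this metric. The transportation inequality and the above-tangent inequality of Otto–Villani and Cordero-Erausquin [9, 20] therefore give
$${\bf E}K\le S\le{\bf E}\Bigl(D\log\frac{d\omega}{d\mu^B}(u)[h]\Bigr)-{\bf E}K.\tag{5.1}$$
These hold on a convex domain, where the boundary term has the favourable sign; see [2, sections 9.4 and 10.4].

We enlarge $\Xi$ so that also
$$|{\cal M}_n(\phi)-{\cal M}_N(\phi)|\le\Xi N^{-1/2}\qquad(N\le n).\tag{5.2}$$
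Its moments under $\mu$, and hence under $\mu^B$, remain bounded, because $\|{\cal M}_n-{\cal M}_N\|_{L^p(\mu)}\le C_p/N$.

Call a pair $\phi,u\in\Omega_n$ *regular* if $K\ge K_0$ and $\Xi(\phi)\le K^{1/200}$, where $K_0$ is a large constant. For the other pairs $K\le K_0+\Xi^{200}$, so they contribute $O(1)$ to the expectation of any polynomial in $K$ and $\Xi$. For regular pairs, $o(\cdot)$ refers to $K\to\infty$, uniformly in the pair and in $n$.

**Lemma 5.1.** *For a regular pair, $\|h\|_2^2\le C\log K$, and there exists $g\in{\rm H}^1$ with*
$$\|g\|_{{\rm H}^1}^2\le K,\qquad\|g\|_2^2\le(\pi+o(1))\log K,\qquad\|h-g\|_4\le CK^{1/4}/\log K.\tag{5.3}$$
*Moreover,*
$$W_n(u)=U(h)+o(K)\le(\Gamma+o(1))K,\qquad DW_n(u)[h]=4W_n(u)+o(K).\tag{5.4}$$

**Proof.** Let $N$ be the smaller of $n$ and the least dyadic integer above $\sqrt K\log^2K$. Suppose that $N<n$. By (5.2), each dyadic block of $\phi$ above $N$ has bounded $L^2$ norm, so $\|\phi-P_N\phi\|_{{\rm H}^{-1}}\le C/N$. Using (5.2) again,
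$$\|u-P_Nu\|_2^2\ge\|\phi-P_N\phi\|_2^2-C\sqrt K/N\ge2\pi\log(n/N)-1.$$
Hence $\|P_Nu\|_2^2$ and $\|P_N\phi\|_2^2$ are at most $B+1+2\pi\log N\le(\pi+o(1))\log K$. This also holds when $N=n$. It follows that $\|h\|_2^2\le C\log K$.

Take $g=\tau_L(P_Nh)$ with $L=\Xi\log2N$. Then $|g|\le|P_Nu|$, and (2.2) gives (5.3). By (2.3), $U(h)=U(g)+o(K)$. For any $p>0$ with $p\Gamma<1$, (2.4) gives
$$pU(g)\le K+K^{p\Gamma+o(1)}=K+o(K).$$
Finally, (2.7) shows that ${\cal R}(h)$ and $D{\cal R}(h)[h]$ are $O(K^{0.91})$, while $DU(h)[h]=4U(h)$. This proves (5.4). $\square$

**Lemma 5.2.** *Let $\Gamma<1$. Suppose that there are $0<\theta<1/2$ and $C$ such that, for each $f$ as above and all sufficiently large $n$,*
$${\bf E}W_n(u)\le\theta\,{\bf E}K+C(1+{\cal E}).\tag{5.5}$$
*Then $\nu$ satisfies $LSI(\alpha)$ for some $\alpha>0$.*

**Proof.** Up to a constant, $\log(d\omega/d\mu^B)=2\log f+W_n$. Given $\varepsilon>0$, we take $K_0$ large and combine (5.1), (5.4) and Cauchy–Schwarz to obtain
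$$S+{\bf E}K-4{\bf E}W_n(u)\le2({\cal E}\,{\bf E}K)^{1/2}+\varepsilon{\bf E}K+C_\varepsilon.\tag{5.6}$$
Choose $\varepsilon<2-4\theta$. Since $S\ge{\bf E}K$, inequalities (5.5) and (5.6) give ${\bf E}K\le C(1+{\cal E})$. They then give the same bound for $S$ and for $-{\bf E}W_n(u)$. Therefore
$$\int f^2\log f^2\,d\nu_n=S-{\bf E}W_n(u)+\log\frac{Z_n}{\mu(\Omega_n)}\le C(1+{\cal E}).$$
We let $n\to\infty$ using Theorem 3.1, and then approximate. For every $f$ allowed in (1.3) with $\int f^2d\nu=1$, we obtain
$$\int f^2\log f^2\,d\nu\le C+C\int\|\nabla f\|_{{\rm H}^{-1}}^2d\nu.\tag{5.7}$$

To remove the additive constant, we prove a Poincaré inequality in the manner of Aida [1]. Let $f\ge0$ satisfy $\int f^2d\nu=1$ and $\nu\{f=0\}\ge1/2$. We claim that $\int\|\nabla f\|_{{\rm H}^{-1}}^2d\nu\ge c$, and may suppose that this integral is at most $1$.

By (5.7), $\nu\{f\ge1/2\}\ge c$. The densities in Theorem 3.1 are uniformly integrable. So for large $n$, both $\{f=0\}$ and $\{f\ge1/2\}$ have $\mu^B$-measure at least a constant $c_1>0$ that is independent of $f$. Let $\chi$ be piecewise linear, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$, and put
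$$\psi=\min\{2f,1\}\,\chi(W_n/a).$$
By (2.7) at $h=0$, both $|W_n|$ and $\|\nabla W_n\|_{{\rm H}^{-1}}$ are at most $\Xi$. Thus for large $a$, the function $\psi$ takes each of the values $0$ and $1$ with probability at least $c_1/2$. The Poincaré inequality for the uniformly log-concave measure $\mu^B$ gives
$$\frac{c_1^2}4\le{\rm Var}_{\mu^B}(\psi)\le Ce^{2a}\int\|\nabla f\|_{{\rm H}^{-1}}^2d\nu_n+\frac C{a^2}.$$
Fixing $a$ large and letting $n\to\infty$ proves the claim.

Apply the claim to the positive and negative parts of a function minus its median. This gives a Poincaré inequality for $\nu$, which together with (5.7) implies $LSI$ by Rothaus's lemma [3, section 5.1]. $\square$

**Theorem 5.3.** *Let $V$ be real and even with bounded Fourier coefficients.*

*(i) If $\Gamma<1/2$, then for every $B$ there exists $\alpha>0$ such that $\nu$ satisfies $LSI(\alpha)$. This applies whenever $V\in L^p$ with $p>1$, or $\limsup\hat V(k)\log|k|<\gamma_*/2$.*

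*(ii) If $\Gamma>0$, $B<B_*$ and $\nu$ satisfies $LSI(\alpha)$, then $\alpha\le2(1-\Gamma)$. In particular, $LSI$ fails for all $B<B_*$ when $B_*$ is finite.*

**Proof.** (i) By (5.4), inequality (5.5) holds for any $\theta\in(\Gamma,1/2)$. The examples come from Proposition 4.1.

(ii) Let $h$ be a trigonometric polynomial. Since $\nu$ is symmetric, Herbst's inequality [3, section 5.4] gives
$$\int\exp\bigl(\alpha\Re\langle u,h\rangle_{{\rm H}^1}\bigr)d\nu\le e^{\alpha K/2}.$$
We compare this with (3.6) for $t=\alpha/2$. For large $M$ and $\|h\|_2^2\le M$, we obtain
$$U(h)-(1-\alpha/2)K\le Ce^{M/\pi}+M^4(1+K)^{9/10}.$$
For any $\theta>\max\{0,1-\alpha/2\}$, Young's inequality now gives $e_{V/\theta}(M)\le Ce^{M/\pi}$. So $\Gamma(V/\theta)\le1$, which means that $\Gamma\le\theta$. Finally, a finite $B_*$ forces $\Gamma=1$. $\square$

## 6. Logarithmic Sobolev inequality up to the critical coupling

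The restriction $\Gamma<1/2$ arises because transportation only reduces the amplitude of $h$. A peak of subcritical mass can also lose energy by changing its shape at constant mass. We exploit this by differentiating along spheres in $X^N$.

**Theorem 6.1.** *Suppose that $\hat V(k)\log|k|\to\gamma$, where $0<\gamma<\gamma_*$. Then for every $B$ there exists $\alpha>0$ such that $\nu$ satisfies $LSI(\alpha)$.*

**Proof.** By Proposition 4.1, $\Gamma=\gamma/\gamma_*<1$. We keep the notation of section 5 and verify (5.5).

Let $H_n(u)=\|u\|_{{\rm H}^1}^2-W_n(u)$. For $2\le N\le n$, the set $\Omega_n$ is a union of spheres on which $u-P_Nu$ and $\|P_Nu\|_2$ are constant. Let $\nabla_N$ and $\Delta_N$ be the gradient and Laplacian on these spheres for the $L^2$ metric. Expanding $|\nabla_N(\psi e^{-H_n/2})|^2\ge0$ and integrating by parts on each sphere gives the usual ground state inequality
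$$\int\psi^2\bigl(|\nabla_NH_n|^2-2\Delta_NH_n\bigr)d\nu_n\le4\int|\nabla_N\psi|^2d\nu_n.\tag{6.1}$$

Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put
$$\chi_N(u)=\chi\Bigl(\frac{\|P_Nu\|_4}{N^{1/2}(\log N)^{3/8}}\Bigr).$$
Bernstein's inequality $\|w\|_4\le CN^{1/2}\|w\|_2$ on $X^N$ shows that $\chi_N$ is $C$-Lipschitz in $L^2$, and that $\|P_Nu\|_2\ge c$ on its support. Define
$${\cal D}=\sum_NN^{-2}\chi_N^2|\nabla_NH_n|^2,\qquad{\cal A}=\sum_NN^{-2}\chi_N^2\Delta_NH_n.$$
We apply (6.1) to $\psi=\chi_Nf$ and sum, using $\sum_NN^{-2}\|P_Nw\|_2^2\le2\|w\|_{{\rm H}^{-1}}^2$. This yields
$${\bf E}{\cal D}(u)\le C(1+{\cal E})+2{\bf E}{\cal A}(u).\tag{6.2}$$
The next lemma compares the two sides.

**Lemma 6.2.** *(i) For all pairs, ${\cal A}(u)$ is bounded above by a fixed polynomial in $K$ and $\Xi$. For regular pairs, ${\cal A}(u)\le o(K)$.*

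*(ii) There exists $c_2>0$ such that, for all large $K_0$, every regular pair with $K\le n$ and $W_n(u)\ge K/4$ satisfies ${\cal D}(u)\ge c_2K$.*

**Proof.** Splitting the Fourier sum at $|k|=K^{1/200}$ gives, for large $K$,
$$\Bigl|\int\bigl(V*(w_1w_2)\bigr)w_3w_4\Bigr|\le\frac C{\log K}\prod\|w_i\|_4+CK^{1/100}\prod\|w_i\|_2.\tag{6.3}$$

(i) If $\chi_N(u)\ne0$, then (2.6) and (2.2), applied to $P_Nh$, give
$$N^{1/2}(\log N)^{3/8}\le\Xi\log2N+C(\|h\|_2^2K)^{1/4}.$$
So $N$ is bounded by a polynomial in $K$ and $\Xi$, and for regular pairs $N^2\le CK(\log K)^{-1/2}$.

On a sphere of dimension $d$ and radius $\varrho$, the Laplacian of a function is the tangential trace of its Hessian, minus $d/\varrho$ times its radial derivative. Here $d\le CN^2$ and $\varrho\ge c$, and the radial derivative of $\|u\|_{{\rm H}^1}^2$ is nonnegative. Hence
$$N^{-2}\Delta_NH_n(u)\le CN^2+C\sup_w\bigl(|D^2W_n(u)[w,w]|+|DW_n(u)[w]|\bigr),$$
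where $w$ ranges over the $L^2$ unit vectors of $X^N$. By (2.7), this proves the polynomial bound. For regular pairs, (2.7), (6.3) and $\|h\|_2^2\le C\log K$ bound the supremum by
$$C\Bigl(\frac{NK^{1/2}}{(\log K)^{1/2}}+\frac{N^{1/2}K^{3/4}}{(\log K)^{1/4}}+N^{6/5}K^{0.31}+N^{3/5}K^{0.61}\Bigr).$$
The sum over dyadic $N$ with $N^2\le CK(\log K)^{-1/2}$ is $o(K)$.

(ii) Otherwise there is a sequence of such pairs with $K\to\infty$ and ${\cal D}(u)=o(K)$. Put $\ell=\frac12\log K$ and $R=(K/\ell)^{1/2}$, so that $\log R\sim\ell$, and define $v$ on ${\bf T}_R$ by (4.2).

By Lemma 5.1, $v$ is bounded in ${\rm H}^1$ and $U(h)\ge K/5$. Then (6.3) gives $\|v\|_4\ge c$. We have $\|v\|_4^4\le C\|v\|_{{\rm H}^1}^2\sup_q\|v\|_{L^4(q)}^2$, where $q$ ranges over unit squares. So, after translating and passing to a subsequence, $v$ converges weakly in ${\rm H}^1_{\rm loc}$ and strongly in $L^4_{\rm loc}$ to a nonzero $v_\infty\in{\rm H}^1({\bf R}^2)$.

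The function $g$ of (5.3), rescaled in the same way, has the same local limit. Its mass bound gives
$$\|v_\infty\|_2^2\le8\pi^3\gamma<\|Q\|_2^2,\qquad\hbox{so that}\qquad H_0(v_\infty)>0.$$
By Pohozaev's identity, every ${\rm H}^1({\bf R}^2)$ solution of $-\Delta v+\kappa v=|v|^2v$ with $\kappa\in{\bf R}$ has $H_0(v)=0$. Hence the real functionals $DH_0(v_\infty)$ and $\Re\langle v_\infty,\cdot\rangle_{L^2}$ are linearly independent. Choose $\zeta_1,\zeta_2$ with $\hat\zeta_i\in C_c^\infty({\bf R}^2)$ on which their matrix is invertible.

Let $z_i$ be the periodization of $(\ell/\gamma)^{1/2}R\zeta_i(Rx)$. Then $z_i\in X^N$ for a dyadic $N$ comparable to $R$, and $N\le K\le n$ eventually. We claim that
$$\Re\langle u,z_i\rangle_{L^2}=\frac\ell{4\pi^2\gamma}\bigl(\Re\langle v_\infty,\zeta_i\rangle_{L^2}+o(1)\bigr),\qquad DH_n(u)[z_i]=\frac K{4\pi^2\gamma}\bigl(DH_0(v_\infty)[\zeta_i]+o(1)\bigr).\tag{6.4}$$

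The pairings of $\phi$ with $z_i$ and $\Delta z_i$ are negligible by (2.6), since $\|z_i\|_1\le C\sqrt\ell/R$ and $\|\Delta z_i\|_1\le C\sqrt\ell R$. Also $D{\cal R}(h)[z_i]=o(K)$ by (2.7). The pairings with $h$ converge by weak convergence of $v$.

There remains $DU(h)[z_i]=2\int(V*|h|^2)\Re(\bar hz_i)$. The frequencies $|k|\le K^{1/200}$ contribute $o(K)$. On the others, the rescaled multiplier $\ell\hat V(R\xi)/\gamma$ is bounded, and it tends to $1$ uniformly on compact annuli. After rescaling, $|v|^2$ is bounded in $L^2$, and the other factor is bounded in $L^1\cap{\rm H}^1$. The Fourier transform of that factor is therefore uniformly small in $L^2$ outside a large annulus. So we may replace the multiplier by $1$, and local $L^4$ convergence gives (6.4).

By (6.4), some real combination $z$ of $z_1,z_2$ with bounded coefficients satisfies
$$\Re\langle u,z\rangle_{L^2}=0,\qquad DH_n(u)[z]=K,\qquad\|z\|_2^2\le C\ell.$$
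Thus $z$ is tangent to the sphere, and
$$N^{-2}|\nabla_NH_n(u)|^2\ge\frac{cK^2}{R^2\ell}=cK.$$
Furthermore, $|\langle P_Nu,z_i\rangle_{L^2}|\ge c\ell$ for some $i$, and $\|z_i\|_{4/3}\le C(\ell/R)^{1/2}$. So $\|P_Nu\|_4\ge c(\ell R)^{1/2}$, and $\chi_N(u)=1$ eventually. This contradicts ${\cal D}(u)=o(K)$. $\square$

**Conclusion of the proof of Theorem 6.1.** Take $K_0$ so large that Lemma 6.2(ii) applies, and that regular pairs satisfy $W_n(u)\le K$ and ${\cal A}(u)\le c_2K/16$. We split ${\bf E}W_n(u)$ into four parts.

- The pairs that are not regular contribute at most $C$.
- The regular pairs with $W_n(u)<K/4$ contribute at most ${\bf E}K/4$.
- The other regular pairs with $K\le n$ have $W_n(u)\le K\le{\cal D}(u)/c_2$. By (6.2), they contribute at most $C(1+{\cal E})+{\bf E}K/8$.
- The remaining pairs have $K>n$. For fixed $f$, (3.1) shows that ${\bf E}(W_n(u)_+^2)$ and $S$ are bounded in $n$. By (5.1), the probability that $K>n$ is at most $S/n$. By Cauchy–Schwarz, this part is at most $1$ for large $n$.

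Hence (5.5) holds with $\theta=3/8$, and Lemma 5.2 completes the proof. $\square$
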